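# The X-trick on LRX Cayley graphs: mixing, sorting and the Bellman equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LRX Cayley graph of $S_n$ is generated by two cyclic shifts and the exchange $X$ of the first two entries. The CayleyPy project found that forbidding $X$ when these entries are already in order (the *X-trick*) greatly improves pathfinding. It conjectured that the rule lowers the mixing time from order $n^3\log n$ to $O(n^2)$. We study simple and non-backtracking walks in which a forbidden move is skipped. For both, the conjecture is false: the mixing time is at least $n^2(\log n)^{2-o(1)}$. The predicted exponent is nevertheless correct for almost all cards. After $n^{2+o(1)}$ moves, the exact positions of all but the $\varepsilon n$ smallest and $\varepsilon n$ largest cards no longer depend on the initial permutation. In particular, the mixing time on the binary coset graph is $n^{2+o(1)}$. If the last and first slots are never compared, the walk sorts in $\Theta(n^2(\log n)^{3/2})$ moves. The proofs identify the X-trick with Bellman iteration along a random walk.

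## 1. Introduction

### 1.1 Broader context

Chervov et al. [1] search for paths in large Cayley graphs by beam search with a learned heuristic. On the LRX graph, the X-trick raised the solvable size from about $n=40$ to $n=100$. As an explanation, they conjectured that the modified random walk mixes in $O(n^2)$ steps.

The rule makes the walk irreversible and its stationary law non-uniform, so the usual methods for walks on groups do not apply. We use the following dictionary instead.

| Sorting | RL | Paths |
|---|---|---|
| binary string | value function | boundary cost |
| X-trick move | Bellman update | obstacle |
| number of exchanges | growth of the value | shortest length |
| loss of memory | loss of the initialization | merging of geodesics |

### 1.2 Present case study: the X-trick walk

A state is a list $(s_0,\dots,s_{n-1})$ of the cards $0,\dots,n-1$. The moves $L,R$ shift it cyclically. The move $X$ exchanges $s_0,s_1$ if $s_0>s_1$. Otherwise it takes one step and changes nothing.

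The moves are either independent and uniform, or *non-backtracking*: uniform among the two that do not form $LR$, $RL$ or $XX$ with the previous move. In the second case the previous move is part of the state. All results hold in both cases.

The *mixing time* is the first time at which the laws from any two initial states are within $1/4$ in total variation.

The *$\varepsilon$-merged chain* identifies all cards below $\varepsilon n$ with each other, and likewise all cards above $(1-\varepsilon)n$. The *binary chain* acts on strings with $\lfloor n/2\rfloor$ ones, the Schreier coset graph of [1]. Both are projections of the walk.

Below, "whp" means with probability tending to $1$, and $c,C$ are positive constants. Immaterial integer parts are omitted.

### 1.3 Mathematical contributions

**The $O(n^2)$ conjecture fails.**

**Theorem 1.** *The mixing time of the X-trick walk is at least*
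$$c\,n^2\frac{(\log n)^2}{(\log\log n)^4}.$$
*The same holds for the $\varepsilon$-merged chain when $\varepsilon<1/4$.*

**The exponent is 2 for the bulk of the cards.**

**Theorem 2.** *Fix $0<\varepsilon<1/2$. There is $T=n^{2+o(1)}$ such that whp the first $T$ moves send all $n!$ initial lists to the same $\varepsilon$-merged list. The $\varepsilon$-merged chain and the binary chain have mixing times between $c\,n^2(\log n)^{3/2}$ and $n^{2+o(1)}$.*

**Sorting without a heuristic.**

**Theorem 3.** *Skip $X$ also whenever the net left shift so far is $-1$ modulo $n$. Then whp the walk brings every list to the identity within $Cn^2(\log n)^{3/2}$ moves. A uniformly random list whp needs at least $c\,n^2(\log n)^{3/2}$ moves.*

*The same two bounds hold for Bellman iteration on the $n$-cycle with one target vertex, started from zero and updated along a simple random walk.*

**What is not proved.** Theorem 2 does not control the order among the extreme cards, so we do not obtain $n^{2+o(1)}$ for the full list. Also, the text of [1] does not specify how its walks treat a forbidden move. Our proofs do not cover redrawing that move, which in the non-backtracking case makes the sequence of shifts depend on the cards.

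### 1.4 Review. Shuffles, random comparators and paths in a random medium

**LRX without the trick.** The mixing time has order $n^3\log n$, by Diaconis and Saloff-Coste [2] and Wilson [3]. Jiang [4] recently proved cutoff for the related Rudvalis shuffle. The diameter is $n^2/2+O(n)$ [1]; see also [5]. We know of no earlier theorem on the X-trick walk.

**Independent comparators.** Suppose each compared pair of neighbors is chosen independently and uniformly. Then sorting takes order $n^2$ comparisons (Angel, Holroyd and Romik [6]). On the circle, half-filled binary strings mix in order $n^{5/2}$ comparisons (Schmid and Sly [7]). So a walking comparator sorts more slowly, but mixes polynomially faster. Like [7], we deduce mixing from the merging of geodesics. That work uses exactly solvable last passage percolation, which is unavailable here. The height function goes back to Rost [8].

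**The logarithm.** The exponent $3/2$ is twice the exponent in the matching theorem of Leighton and Shor [9]. Section 5 adapts their multiscale scheme, in a form close to those of Ding and Wirth [10] and Otto, Palmieri and Wagner [11]. A closely related quantity is the horizontal distance in causal maps. Curien, Hutchcroft and Nachmias [12] showed that at height $n$ it is both $o(n)$ and $n^{1-o(1)}$.

**Disjoint geodesics.** Excluding disjoint geodesics by the van den Berg–Kesten (BK) inequality [13] is a known device; see [14]. Bounding a variance from below by first-order influences follows [15].

## 2. Bellman equation and the X-trick

Throughout,
$$K=\log n,\qquad J=K^{-3/2}.$$

### 2.1 The head

Keep the cards in slots indexed by $\mathbb Z_n$, and let $L,R$ move a head $x\in\mathbb Z$ by $+1,-1$. Then $X$ sorts slots $x,x+1$. Call the head positions $S_1,S_2,\dots$ at the successive moves $X$ the *letters*.

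For independent moves, the letters form a random walk with steps
$$p(x)=\frac{1-\alpha}{1+\alpha}\,\alpha^{|x|},\qquad \alpha=\frac{3-\sqrt5}{2}.$$
For non-backtracking moves, a step $x\ne0$ has probability $2^{-|x|-1}$. Repeating a letter has no effect. After inserting independent repetitions we get the same formula with $\alpha=1/2$.

In both cases $t$ moves produce $ct+O(\sqrt t)$ letters, in probability. We use three standard facts, uniformly in the starting point.

- **(F1)** In $t\ge n^2$ steps, the number of visits to a given residue has second moment $O(t^2/n^2)$. It is whp $(1+o(1))t/n$ if $t/n^2\to\infty$.
- **(F2)** The time to hit a given residue has an exponential tail at scale $n^2$. The largest number of visits to any residue before that time has an exponential tail at scale $n$.
- **(F3)** On $\mathbb Z$, the range and the largest local time after $t$ steps are $O(\sqrt t)$ in probability. The time of the $\ell$-th return has order $\ell^2$ in probability.

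### 2.2 Heights and paths

Mark the $k$ largest cards by $1$ and the others by $0$. For the resulting periodic string $\eta$, put $h(x)-h(x-1)=1-2\eta_x$. The letter $a$ acts by
$$h(x)\leftarrow1+\min\{h(x-1),h(x+1)\}\qquad(x\equiv a \bmod n).\tag{1}$$
This is the Bellman update.

A *path* for a word $w=w_1\cdots w_t$ is an integer sequence $x_0,\dots,x_{t+1}$ with $x_i\not\equiv w_i$ for $1\le i\le t$. Its *length* is $\sum|x_{i+1}-x_i|$. Let $d_w(x,y)$ be the least length of a path from $x$ to $y$.

These kernels compose in the min-plus sense. For a concatenation of words we also record the position of the path at each junction. Checking one letter shows that $w$ sends any $1$-Lipschitz function $h$ to
$$h_w(y)=\min_x\{h(x)+d_w(x,y)\}.\tag{2}$$
The kernel $d_w$ is $1$-Lipschitz in each variable. It is at least $|x-y|$, and it does not decrease when letters are inserted. Put $\|w\|=\max_xd_w(x,x)$.

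Let $\kappa=1-2k/n$. Then $\tilde h(x)=h(x)-\kappa x$ is periodic. Its oscillation, $\max\tilde h-\min\tilde h$, is unchanged by rotating the string.

The *cost* of a path is its length minus $\kappa$ times its displacement. Let $D_w(x,y)$ be the least cost between residues $x,y$, and call the minimizers *geodesics*. Formula (2) holds for $\tilde h$ and $D_w$. Finally, put
$$Z(w)=\min_{x,y}D_w(x,y).$$
The following properties are immediate.

- **Superadditivity.** $Z(AB)\ge Z(A)+Z(B)$.
- **Insertion.** $0\le Z(AwB)-Z(AB)\le d_w(x,x)$, where $x$ is the junction position of an optimal path for $AB$. The same holds with fixed endpoints.
- **Locality.** Suppose a path has no position in an arc $I$ while crossing a factor $w$, including its two ends. Then letters from $I$ can be inserted into $w$ at no cost to that path.

## 3. Analysis and results

The next two estimates say that avoiding the head costs about $J$ per visit. They are proved in Section 5.

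**Proposition 3.1.** *Let $n^2K\le t\le n^4$. Whp every path for $S_1\cdots S_t$ has length at least $cJt/n-n$.*

**Proposition 3.2.**

*(a) With probability at least $1-e^{-n^{1/3}}$, every prefix $w$ of the walk and every $x$ satisfy*
$$d_w(x,x)\le CJ\bigl(n+\#\{i:w_i\equiv x\}\bigr).$$

*(b) Let $n\le\Lambda\le n^{1.1}$, and let $w$ end at the $\Lambda$-th visit to the residue $0$. Put $y=\lfloor2\Lambda(\log\Lambda)^{-1.4}\rfloor$. Then $d_w(0,\pm y)\le y+o(J\Lambda)$ in probability.*

**Proof of Theorem 3.** Let $w$ consist of $cn^2/J$ letters, with $c$ small. Apply Proposition 3.2(a) and (F1) at $100$ equally spaced sites. This gives $\|w\|\le n/10$ whp, so no height grows by more than $n/10$. Deleting the forbidden letters preserves this bound.

For $k=\lfloor n/2\rfloor$, the oscillation of $\tilde h$ is $n/2+O(1)$ for the sorted string and whp $o(n)$ for a random string. This proves the lower bound. It also proves the lower bounds in Theorem 2, since the two initial strings remain distinguishable.

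For the upper bound take $Cn^2/J$ letters, and call the forbidden residue the *seam*. By Proposition 3.1, whp all paths avoiding the seam have length at least $3n$. The height at the seam never changes, so these paths cannot be optimal in (2).

Consequently $h_w$ is the largest $1$-Lipschitz function with the given values at the seam. Thus the string is sorted, for every $k$ and every initial list. In $O(n^2)$ further moves, in probability, the head returns to its initial residue.

The same argument applies to Bellman iteration, with the target as the seam. Section 5 proves both propositions for the simple random walk as well. ∎

## 4. Mixing time

We use McDiarmid's inequality [16]. If changing one of $s$ independent inputs changes $f$ by at most $a$, then
$$\mathbb P(|f-\mathbb Ef|\ge x)\le2e^{-2x^2/(sa^2)}.$$

### 4.1 Lower bound on the mixing time

**Proof of Theorem 1.** Let $U_0,U_1,\dots$ be independent uniform residues. Start the head at $U_0$, which amounts to rotating the initial list at random. Cut the walk into legs, with leg $i$ running from $U_{i-1}$ until it hits $U_i$. Put
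$$M=\frac{K^2}{(\log K)^4},\qquad a=Jn(\log K)^2,\qquad F_0=aM,\qquad \Phi=a\sqrt M\log K.$$

Erase every leg $H$ with $\|H\|>a$. By (F2) and Proposition 3.2(a), whp none of the first $2M$ legs is erased. Let $w$ be the word formed from the first $M$ legs.

Each leg is a function of its two targets and an independent random input. Changing one input therefore changes any optimal cost by at most $2a$. Apply McDiarmid's inequality on a net of mesh $n/K$. Whp both of the following are within $2\Phi$ of their means:

- $d_w(0,y)$, for all $|y|\le4F_0$;
- $\min_xD_w(x,y)$, for all $y$ and any one prescribed $k$.

Let $F(y)=\mathbb E\,d_w(0,y)$, so that $F(0)\le F_0$ and $F(y)\ge|y|$. Choose $y_0$ minimizing $F(y)-y^2/(8F_0)$ on $|y|\le4F_0$. This function is at least $|y|/2$, so $|y_0|\le2F_0$. With $s=y_0/(4F_0)\in[-\frac12,\frac12]$, we have on this range
$$F(y)-sy\ge F(y_0)-sy_0+\frac{(y-y_0)^2}{8F_0}.\tag{3}$$
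Choose $k$ with $|\kappa-s|\le1/n$.

Start from the sorted string. Its profile after $w$ is $D_w(0,\cdot)$, up to a constant. Lifts with $|y|>4F_0$ cost at least $1.9F_0$, whereas $F(y_0)-sy_0\le F_0$. Hence (3) gives whp
$$D_w(0,y_0+n/2)-D_w(0,y_0)\ge\frac{n^2}{40F_0}-4\Phi.$$

Now start from a string with evenly spaced ones. Its profile is $\min_xD_w(x,\cdot)+O(1)$. The mean of this minimum is constant by rotation invariance, so the oscillation is whp $O(\Phi)$. The two cases are separated, because
$$n^2/F_0=nK^{-1/2}(\log K)^2,\qquad \Phi=nK^{-1/2}\log K.$$

Finally, choose the deterministic number of moves $t\asymp Mn^2$ that corresponds to the mean duration of $M$ legs. Whp move $t$ falls within $\sqrt M\log K$ legs of the end of $w$. This changes the heights by only $O(\Phi)$.

So the two laws at time $t$ have distance $1-o(1)$. Since $k/n\in[\frac14-o(1),\frac34+o(1)]$, the merged chain also sees the difference. ∎

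### 4.2 Two measures of memory

For the rest of Section 4, fix $\varepsilon n\le k\le(1-\varepsilon)n$. Constants may depend on $\varepsilon$, but all estimates are uniform in $k$. The cost of a path lies between $2\varepsilon$ and $2$ times its length.

The first measure of memory is
$$\Delta(w)=\max_{x,x',y,y'}\bigl[D_w(x,y')+D_w(x',y)-D_w(x,y)-D_w(x',y')\bigr].$$
It is the largest oscillation of a difference $D_w(x,\cdot)-D_w(x',\cdot)$.

Each $D_w(x,\cdot)$ is the profile of a string $\eta^x_w$, obtained by applying $w$ to a rotation of the sorted string. The second measure is
$$\Gamma(w)=\sum_{e\in\mathbb Z_n}a_w(e),\qquad a_w(e)=\#\{x\in\mathbb Z_n:\eta^x_w(e)\ne\eta^{x+1}_w(e)\}.$$
Equivalently,
$$\Gamma(w)=\tfrac12\sum_{x,y}\bigl|D_w(x+1,y+1)-D_w(x+1,y)-D_w(x,y+1)+D_w(x,y)\bigr|.$$

Both measures are unchanged by reversing $w$ and replacing $\kappa$ by $-\kappa$. Let $b_w$ be the reversed analogue of $a_w$. For an arc $W$, let $a_w(W)$ and $b_w(W)$ be the sums over slots $e$ with $e-1,e\in W$.

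**Lemma 4.1.**

*(a) Neither $\Delta$ nor $\Gamma$ increases when a word is extended at either end. Always $\Gamma\le2n$. If $\Gamma(w)=0$, then $w$ sends all strings with $k$ ones to the same string.*

*(b) If all geodesics of $AB$ lie in an arc $W$ at the junction, then $\Gamma(AB)\le2a_A(W)$ and $\Gamma(AB)\le2b_B(W)$.*

*Proof.* (a) A min-plus map does not increase the oscillation of a difference. A comparator does not increase the Hamming distance of binary strings. This handles extension on the right, and reversal handles the left.

The empty word has $\Gamma=2n$. If $\Gamma(w)=0$, then $D_w(x,y)=f(x)+g(y)$. Every output profile is then $g$ plus a constant.

(b) Take a word $v$ with letters outside $W$ that sorts all slots not counted in $a_A(W)$. Geodesics can wait in $W$, so $D_{AvB}=D_{AB}$.

After $v$, the Hamming distance of two strings on the sorted slots equals the difference of their numbers of ones there. This is at most their Hamming distance on the other slots. Hence $\Gamma(AB)\le\Gamma(Av)\le2a_A(W)$. Reversal gives the other bound. ∎

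The plan is to make $\Delta$ moderately small, and then to produce a narrow arc $W$. A random rotation of the future relative to the past will make $a(W)$ or $b(W)$ a small fraction of its total.

### 4.3 Building a loop layer by layer

Let $Q$ be the walk on $\mathbb Z$ until its $\ell$-th return to its starting point. Given a large constant $C_0$, call $Q$ *tame* if

- $\ell^2/C_0\le|Q|\le C_0\ell^2$;
- it stays within $C_0\ell$ of its starting point;
- it visits each integer at most $C_0\ell$ times.

By (F3), the probability of being tame is close to $1$ when $C_0$ is large.

**Lemma 4.2.** *Let $1\le r\le\ell$. There are $m\le C\ell/r$ intervals $I_1,\dots,I_m$ of at most $5r$ integers, fixed relative to the starting point, with the following property. Each tame $Q$ has subwords*
$$\varnothing=Q^0\subset Q^1\subset\dots\subset Q^m=Q$$
*such that $Q^j$ is obtained from $Q^{j-1}$ by inserting letters from $I_j$. For $j\ge1$ and every word $v$,*
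$$\mathbb P(Q\text{ tame},\ Q^j=v)\le e^{C\ell/r}\,\mathbb P(Q=v).\tag{4}$$

*Proof.* Start at $0$. For $y=r,2r,\dots$, let $T_y^+$ delete every maximal run of letters greater than $y$ that contains a letter greater than $y+r$. Then $T_y^+Q\subset T^+_{y+r}Q$, and the two words differ only in letters from $(y,y+2r]$.

Define $T_y^-$ by reflection. Starting from $Q$, take the words $T_y^+Q$ with $y$ decreasing to $r$. Continue with the words $T_y^-T_r^+Q$ with $y$ decreasing to $r$, and end with the empty word. This is the required chain.

To prove (4), let $a,b\le y$. The walk jumps from $a$ to above $y$ with probability at most $\alpha^{y-a}$. By optional stopping, it then exceeds $y+r$ before returning with probability at most $C/r$. Its undershoot on returning is geometric and independent of the past.

So deletion adds at most $(C/r)\alpha^{(y-a)+(y-b)}$ to the weight $p(b-a)$ of the transition $a\to b$. It multiplies this weight by at most
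$$1+(C/r)\,\alpha^{2(y-\max(a,b))}.$$
The other transitions keep their weights. For a word whose local times are at most $C_0\ell$, the product of these factors is at most $e^{C\ell/r}$. Applying this bound once for each sign proves (4). ∎

Next we show that a loop raises the optimal cost. Let $\lambda$ be a large constant, and set
$$\lambda n^2\le t_0\le n^2K^{4/3},\qquad \ell=\sqrt{C_0t_0},\qquad G_0=Jt_0/n.$$
By Proposition 3.2(a), we may add $\|Q\|\le CG_0$ to the definition of tame, losing probability $o(1)$.

Cut the walk into *blocks* $VH$. Independently for each block, the part $V$ is

- empty, with probability $\pi$;
- the loop $Q$, cut off after $C_0\ell^2$ letters, with probability $\pi$;
- the next $t_0$ letters, with probability $1-2\pi$.

Here $\pi$ is a small constant. The part $H$ continues until the walk hits a fresh uniform residue. By (F2) and Proposition 3.2(a), $\mathbb E\|H\|\le CJn$ for every start and target.

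**Lemma 4.3.** *The constants $\lambda,C_0,\pi$ can be chosen so that the following holds. If $K^2\le M_1\le n$, there is $M\in(M_1,2M_1]$ with this property. Fix any one of $M$ blocks other than the first, and let $A,B$ be the words before and after it. Let $Q$ be a fresh loop from the end of $A$. Then*
$$\mathbb E\bigl[Z(AQB)-Z(AB);\ Q\text{ tame}\bigr]\ge c_1G_0,\tag{5}$$
*where $c_1>0$ does not depend on $\lambda$.*

*Proof.* Let $z_M$ be the mean of $Z$ for $M$ blocks. By superadditivity and Proposition 3.1,
$$z_{2M_1}-z_{M_1}\ge z_{M_1}\ge cM_1G_0.$$
Choose $M$ with $z_M-z_{M-1}\ge cG_0$.

Erase the final part $H$ of $A$ from $AB$. The mean of $Z$ falls by at most $CJn$. In its place, insert a walk run until it hits the starting residue of $B$. The result has the law of $M-1$ blocks. Hence $\mathbb EZ(AB)\le z_{M-1}+CJn$.

Similarly $\mathbb EZ(AVB)\ge z_M-CJn$. For large $\lambda$, inserting $V$ therefore raises the mean by at least $cG_0$.

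The insertion bound, (F1) and Proposition 3.2(a) give two further estimates. The increment caused by the next $t_0$ letters has second moment at most $CG_0^2$, with $C$ independent of $C_0$. The loop option contributes at most $C\pi C_0^2G_0$ to the mean.

Choose $C_0$ so large that the event "$Q$ is not tame" contributes little to the first of these increments, by Cauchy–Schwarz. Then choose $\pi$ so small that the loop option contributes little. A tame loop contains the next $t_0$ letters as a prefix, so (5) follows. ∎

### 4.4 Approximate loss of memory

**Proposition 4.4.** *Put $\delta=CnK^{-0.9}$. There is $T_*=n^{2+o(1)}$ such that whp $\Delta(S_1\cdots S_{T_*})\le\delta$.*

*Proof.* Take $t_0=\lambda n^2$ and $r=nK^{-0.9}$. Then $m\le CK^{0.9}$.

**Coins.** Draw a tame loop $Q$ and a uniform $j\le m$. Let a fair coin choose between $Q^{j-1}$ and $Q^j$. By (4), the law of the result is at most $1/q$ times the law of $V$, where $q=\exp(-CK^{0.9})$.

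So we may generate each $V$ by this procedure with probability $q$, and from the residual law otherwise. Both choices of the coin are closed loops, so the rest of the walk does not depend on it.

Apply Lemma 4.3 with $M_1=K^{14}/q$. The number of coins is at most $2qM$, except with probability $e^{-cqM}$. Condition on everything but the values of the coins. Then $Z$ is an increasing function of the coins, and each coin changes it by at most $CJn$.

**The coins make $Z$ fluctuate.** Let $\psi_i$ be the mean effect of coin $i$, averaged over the other coins. The average over $j$ telescopes to $1/m$ times the effect of the whole loop. The presence of $H$ lowers the bound (5) by at most $CJn$, with $C$ independent of $\lambda$. For large $\lambda$ we obtain
$$\mathbb E\sum_i\psi_i\ge c\,qM\,Jn/m.$$
Since $0\le\psi_i\le CJn$, a lower bound of the same order holds for $\sum_i\psi_i$ itself with probability at least $c/m$.

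Fix such a conditioning, with at most $2qM$ coins. Bessel's inequality and Cauchy–Schwarz give
$$\sigma^2:=\operatorname{Var}Z\ge\tfrac14\sum_i\psi_i^2\ge c\,qM(Jn/m)^2,\qquad\text{so}\qquad \sigma\ge cnK^{4.6}.$$
McDiarmid's inequality bounds the fourth central moment by $Cm^4\sigma^4$.

Apply the Paley–Zygmund inequality to the difference of two independent copies of $Z$. It shows that the $p$- and $(1-p)$-quantiles of $Z$ are at least $\sigma$ apart, where $p=cm^{-4}$. Write $F$ for the distribution function. Between these quantiles there is a $z$ with $F(z+2n)-F(z)\le Cn/\sigma$. Hence
$$F(z)-F(z+2n)^2\ge p/2-Cn/\sigma\ge cK^{-3.6}.\tag{6}$$

**Geodesics come close.** Say that a path *uses* a coin if it has a position in that coin's arc $I_j$ while crossing the corresponding $V$. By locality, the values of the coins it uses certify the upper bound on $Z$ given by its cost.

The BK inequality [13] says that a monotone event of independent bits has two disjoint certificates with probability at most the square of its probability. By (6), with probability at least $cK^{-3.6}$ the following holds: $Z\le z$, and any two paths of cost at most $z+2n$ use a common coin.

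Every geodesic costs at most $Z+2n$. So on this event any two geodesics visit the same short arc, at points $x,x'$, during the same $V$.

We can switch from the first geodesic to the second as follows. Move to $x$ before $V$, and cross $V$ from $x$ to $x$. Then move to $x'$ and on to the position of the second geodesic after $V$. Making both switches gives
$$\Delta\le C(r+\|V\|)\le\delta.$$

Thus $M$ blocks have $\Delta\le\delta$ with probability at least $cK^{-4.5}$. Use $K^5$ independent groups of $M$ blocks and Lemma 4.1(a). Their total length is whp $n^{2+o(1)}$. ∎

### 4.5 Upper bound on the mixing time

Fix a small $\rho>0$. Now take $t_0=n^2K^{4/3}$ and $r=\rho n$. Then
$$G_0=nK^{-1/6},\qquad m\le CK^{2/3}/\rho.$$

A *trial* is a sequence of $M$ blocks, with $M$ from Lemma 4.3. Write it as $AVHB$, where $VH$ is the middle block. By Proposition 4.4, we can take $M=n^{o(1)}$ so large that whp $\Delta(A),\Delta(B)\le\delta$. The starting residue $U$ of $B$ is regarded as part of $B$.

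Call the trial *narrow* if one arc $W$ of length $10\rho n$ contains the positions of all its geodesics, both just before $V$ and just after $H$.

**Proposition 4.5.** *There is a set $\mathcal S$ of pairs $(A,B)$, of probability at least $c_2$, on which*
$$\mathbb P(\text{narrow}\mid A,B)\ge p=n^{-o(1)}.$$
*The constant $c_2>0$ does not depend on $\rho$.*

*Proof.* Put $G=c_1G_0/2$. The increment in (5) is at most $CG_0$. So with probability bounded below, $Q$ is tame and
$$Z(AQB)\ge Z(AB)+G.\tag{7}$$

A tame $Q$ visits each residue fewer than $\Lambda=CnK^{4/3}$ times. Note that $\Lambda K^{-1.4}=o(n)$. Apply Proposition 3.2(b) at $O(1/\rho)$ equally spaced sites. Except with probability $o(1)$, a tame $Q$ satisfies
$$d_Q(x,y)\le|x-y|+G/5\qquad\text{whenever }|x-y|\ge\rho n.\tag{8}$$

Let $\mathcal S$ consist of the pairs with $\Delta(A),\Delta(B)\le\delta$ for which tameness, (7) and (8) hold with conditional probability at least $c_2$. For a small $c_2$ independent of $\rho$, we have $\mathbb P(\mathcal S)\ge c_2$.

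Fix such a pair and such a $Q$, and put $Z_j=Z(AQ^jB)$. By (7) there is a $j$ with
$$Z_{j-1}\le Z_0+G/2,\qquad Z_j-Z_{j-1}\ge G/(2m)\ge c\rho\,nK^{-5/6}.\tag{9}$$
By pigeonholing $j$ and using (4), $V$ equals a word $Q^{j-1}$ arising in this way with probability at least $\exp(-CK^{2/3}/\rho)$. Given this, $\|H\|\le CJn$ with probability at least $1/2$. We show that the trial is then narrow.

Take any geodesic of the trial. Let $\gamma$ be its part across $VH$, going from $x$ to $y$. Extend $\gamma$ through $A$ and $B$ optimally, with free outer endpoints.

For each $x'$, the function $D_A(x',\cdot)-\min_{x''}D_A(x'',\cdot)$ has oscillation at most $\delta$. The same holds for $B$. So the extended path has cost
$$\mathcal C\le Z_{j-1}+\|H\|+2\delta<\min\{Z_j,\ Z_0+3G/4\}.$$
Here we used (9) and $\delta=CnK^{-0.9}$. This has three consequences.

1. The path $\gamma$ visits $I_j$. Otherwise locality would give $Z_j\le\mathcal C$.
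2. We have $|x-y|<\rho n$. Otherwise (8) would give $Z(AQB)\le\mathcal C+G/5$, contradicting (7).
3. The length of $\gamma$ is at most $|x-y|+G$. Indeed, replacing $\gamma$ by a direct move gives a path for $AB$, which costs at least $Z_0$.

Since $G=o(n)$, both $x$ and $y$ are within $2\rho n$ of $I_j$. ∎

**Proof of Theorem 2.** Fix $0<\beta<1/4$. Say that $(T,\nu)$ *holds* if $\Gamma(S_1\cdots S_T)\le\nu$ with probability at least $0.99$. We claim that for some $T'=n^{2+o(1)}$,
$$(T,\nu)\text{ holds}\quad\Longrightarrow\quad(4T+2T',\,2\beta\nu)\text{ holds}.\tag{10}$$

Run $T$ letters, then $5/(c_2p)$ trials, then $T$ more letters. Choose $T'$ so that the trials take at most $T'$ letters with probability $0.99$.

For a given trial, let $P$ be the entire word before its $V$, and $P'$ the entire word after its $H$. Call the trial *aligned* if some arc $W$ of length $10\rho n$ satisfies both
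$$a_P(W)>\beta\,\Gamma(P),\qquad b_{P'}(W)>\beta\,\Gamma(P').$$

Each of the two measures has at most $1/\beta$ disjoint heavy arcs. So the starting points of its heavy arcs are covered by $1/\beta$ arcs of length $20\rho n$. The residue $U$ is uniform, and is independent of $P$ and of $P'$ viewed from $U$. Therefore
$$\mathbb P(\text{aligned}\mid\text{everything before }V)\le C\rho/\beta^2.\tag{11}$$

Narrow trials are rare, so we must make sure that selecting one does not spoil (11). Using extra randomness, *accept* some of the narrow trials, in such a way that
$$\mathbb P(\text{accepted}\mid A,B)=p\,\mathbf 1_{\mathcal S}(A,B).$$
This is possible by Proposition 4.5. Different trials are accepted independently, so one is accepted with probability at least $0.99$.

Alignment does not depend on the trial's own $V$ and $H$. Given that no earlier trial was accepted, a trial is therefore accepted and aligned with probability at most $Cp\rho/\beta^2$. It is accepted with probability at least $c_2p$. So the first accepted trial is aligned with probability at most $C\rho/(c_2\beta^2)$. Choose $\rho$ to make this at most $0.01$.

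With probability at least $0.95$, all of the following hold:

- both outer words of length $T$ have $\Gamma\le\nu$;
- the total length is at most $2T+T'$;
- some trial is narrow and not aligned.

Geodesics of the whole word restrict to geodesics of that trial. Lemma 4.1 then gives
$$\Gamma\le2\min\{a_P(W),b_{P'}(W)\}\le2\beta\nu.$$
Repeating the experiment twice proves (10).

Start from $(0,2n)$, and apply (10) $1+\lceil\log(2n)/\log(1/2\beta)\rceil$ times. Since $\Gamma$ is an integer, it vanishes with probability at least $0.99$ after
$$n^{2+o(1)+\log4/\log(1/2\beta)}$$
letters. As $\beta$ is arbitrary, $n^{2+o(1)}$ letters suffice.

Repeat this $\log n$ times and take a union bound over $k$. Whp all initial strings coalesce, simultaneously for $\varepsilon n/2\le k\le(1-\varepsilon/2)n$. These strings determine the $\varepsilon$-merged list.

Two non-backtracking walks can first be run independently until they make the same move, which takes $O(1)$ steps in expectation. From then on they use the same moves. The coupling inequality gives the upper bounds on the mixing times. The lower bounds were proved in Section 3. ∎

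### 4.6 Conjecture

We expect the mixing time of the full list to be $n^2(\log n)^{2+o(1)}$. The obstacle for the extreme cards is Lemma 4.3. When $k/n\to0$, the lower bound for the mean effect of a loop is no longer comparable to the upper bound for its maximal effect.

## 5. Supplementary

Here we prove Propositions 3.1 and 3.2. Notation other than $K,J,d_w$ is local to this section.

Besides (F1), we use one property of the walk. Let $P$ be its transition operator on $\mathbb Z_n$. There is an even function $\varphi$ with bounded increments, comparable to the distance from $0$, such that
$$P\varphi-\varphi=\mathbf 1_{\{0\}}-1/n.\tag{12}$$
For the simple random walk, take $\varphi(x)=x(n-x)/n$ for $0\le x<n$. For the steps in Section 2.1, take
$$\varphi(x)=\frac{x(n-x)}{2\mu n}+\mathbf 1_{x\ne0},\qquad\mu=\frac{\alpha}{(1-\alpha)^2}.$$
Then (12) follows from $P=(1-\mu\nabla^2)^{-1}$, where $\nabla^2$ is the second difference.

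### 5.1 Races between schedules

A *schedule* of length $b$ is a real sequence $g_0,\dots,g_b$. To *read* it, wait for a visit of the walk to $\lfloor g_1\rfloor$ modulo $n$, then for a later visit to $\lfloor g_2\rfloor$, and so on.

The finishing time is monotone in the starting time. This gives a *replacement principle*. Replace each block of a schedule by one that, started at the same time, finishes no earlier. Then the whole new schedule finishes no earlier.

Call $g$ *$v$-slow* if its increments are at most $v$ in absolute value and its integer part changes at most $2vb+2$ times.

Start reading $g$ and $g'$ at the same stopping time, continuing $g'$ by its last value. Let $i_t,i'_t$ be the numbers of entries read by time $t$, and let $\tau$ be the finishing time of $g$. Put
$$\mathrm{lag}=\max_{t\le\tau}|i_t-i'_t|,\qquad\xi=i'_\tau-b.$$
Any initial segment of $g'$ longer than $b+\xi$ finishes after $g$.

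**Lemma 5.1.** *Let $1\le r\le b$, $u=\sqrt{br}$ and $v\le u/b$. Let $g,g'$ be $v$-slow of length $b$, with $|g_i-g'_i|\le q$, where $r\le q\le10u$. The following hold conditionally on the past.*

*(a) For $x\ge0$, $\ \mathbb P\bigl(\mathrm{lag}\ge u(q/r+x)\bigr)\le Ce^{-cx}$.*

*(b) Suppose also that $q=2r$, that $|g_i-g_i'|\ge r/4$ for $b/4\le i\le3b/4$, and that $r\le n/10$. If $1/r$, $r/b$ and $vb/u$ are sufficiently small, then $\mathbb P(\xi<-c_0u)\ge c_0$ for a constant $c_0>0$.*

*Proof.* Let $z_t,z'_t$ be the sites awaited at time $t$. By (12),
$$M_t=\varphi(S_t-z_t)-\varphi(S_t-z'_t)-i_{t-1}+i'_{t-1}-E_t$$
is a martingale. Here $E_t$ records the effect of changing the awaited sites, which is $O(1)$ per change.

Observe $M$ at the times when at least one entry is read. At these times the difference of the two $\varphi$ terms is $\pm\varphi(z_t-z'_t)$.

Suppose $|z_t-z_t'|\le d$, with $d\ge1$. The next increment of $M$ has mean zero and absolute value at most $Cd$. On one side it is bounded by a constant. Its variance is therefore at most $Cd$.

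(a) Stop when the lag reaches $\lambda$ or $g$ finishes. There are at most $2b+\lambda$ observations, and we may take $d=q+1+v\min(\lambda,b)\le Cu$. If the lag reaches $\lambda\ge Cu$, then $M$ has moved by at least $\lambda/2$.

Freedman's inequality [17] bounds the probability of a maximal deviation $y$ by $2\exp(-y^2/(2V+2By))$. Here $B$ bounds the increments and $V$ bounds the total conditional variance. It gives
$$\mathbb P(\mathrm{lag}\ge\lambda)\le2\exp\Bigl(-\frac{c\lambda^2}{d(b+\lambda)}\Bigr)\le2\exp\Bigl(-c\min\Bigl\{\frac{\lambda^2}{qb},\frac\lambda u\Bigr\}\Bigr).$$
This implies (a).

(b) With probability at least $1/2$ the lag is at most $Cu$. On this event, while the middle half of $g$ is read, the two awaited sites are at distance between $r/8$ and $3r$.

At least $b/4$ of these readings leave the site awaited by $g$ unchanged. After each of them, the increment of $M$ is $-1$ or $2\varphi(z_t-z_t')-1$. Its variance is then at least $cr$.

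So the total change of $M$ has mean zero and variance at least $cu^2$. By (a), its fourth moment is at most $Cu^4$. It is therefore below $-cu$ with probability at least $c$. It differs from $\xi$ by $O(r+vb)$, which is a small multiple of $u$. ∎

### 5.2 Proof of Proposition 3.1

Let $\theta$ be a small constant; the constants $C$ below do not depend on it. Put
$$v=\theta J,\qquad A=K^2/\theta,\qquad\Lambda=t/(4n),$$
with $1/v$ and $A$ rounded to integers.

A *basic schedule* starts at $0$ and proceeds in rounds. A round consists of one entry at the current integer, followed by $1/v$ entries moving linearly to a neighboring integer.

**Claim.** *Whp all basic schedules of length $\Lambda$ finish before the $3\Lambda$-th visit to the residue $0$.*

**The claim implies the proposition.** By (F1), this visit whp occurs before time $t$. Take a path of length $V$, starting within $n/2$ of $0$.

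Build a basic schedule that chases the path. When the first entry $z$ of a round is read, the path is not at $z$. Let the round move towards it. Each round lowers the distance by one, so at most $V+n/2$ rounds begin by time $t$. The claim then forces $(V+n/2)(1+1/v)\ge\Lambda$, as required.

To prove the claim, we repeatedly replace a schedule by a smoother one that finishes no earlier. At level $j\ge0$ put
$$r=2^j,\qquad b=Ar,\qquad u=r\sqrt A.$$
We continue while $b\le\Lambda/10$, so there are at most $5K$ levels.

We maintain that the length is at most $2\Lambda$, that the direction changes only at integer values, and that the slopes are at most $v+j/A\le C\theta/K$. In particular, Lemma 5.1 applies to blocks of length $b$.

**Smoothing.** Extend the current schedule $g$ by a constant so that it has $N$ blocks of length $b$. Let $\Delta_i$ be its increment over block $i$, and put $\mathcal E(g)=\sum(g_{i+1}-g_i)^2$. Define
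$$\mathcal D=\Bigl(\mathcal E(g)-\sum_i\frac{\Delta_i^2}b\Bigr)+\sum_{i<N}\frac{(\Delta_{i+1}-\Delta_i)^2}{4b}\ge0.$$

Replace each interior value $g_{ib}$ by $(g_{(i-1)b}+2g_{ib}+g_{(i+1)b})/4$. Round all block endpoints by $y\mapsto r\lfloor y/r+U\rfloor$, with a common $U\in[0,1)$. Interpolate linearly, and call the result $\hat g$.

By convexity, the averaging lowers $\sum\Delta_i^2$ by at least $\frac14\sum(\Delta_{i+1}-\Delta_i)^2$. For uniform $U$ the rounding is unbiased. So we can fix $U$, depending on $g$, such that
$$\mathcal E(\hat g)\le\mathcal E(g)-\mathcal D+Nr^2/b.\tag{13}$$
The largest slope grows by at most $1/A$.

Let $q_i$ be the larger of $r$ and the maximum of $|g-\hat g|$ on block $i$. Within a block, $g$ deviates from its chord by at most $\sqrt{be_i}$, where $e_i$ is that block's contribution to the first term of $\mathcal D$. Put
$$Y=N+\mathcal Db/r^2+\sqrt K.$$
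Using $x\le1+x^2$, we obtain
$$\sum_i\frac{q_i}r+\sum_i\frac{|\hat g_{(i+1)b}-2\hat g_{ib}+\hat g_{(i-1)b}|}r\le CY.\tag{14}$$

**Padding.** Race each block of $g$ against the corresponding block of $\hat g$, starting when $g$ begins that block. Lengthen the block of $\hat g$ by repeating its last value. The number of repetitions is the least multiple of $\lceil u\rceil$ exceeding the lag.

This is the schedule for the next level. It finishes no earlier than $g$, and its energy is $\mathcal E(\hat g)$.

**Union bound.** At each level we give the possible schedules deterministic weights $\chi(g)$ with $\sum_g e^{-\chi(g)}\le1$. For a fixed $g$, Lemma 5.1(a) bounds the conditional exponential moments of the successive lags. Markov's inequality then shows that, except with probability $e^{-\sqrt K}$, every possible $g$ satisfies
$$\text{total padding}\le u\,\bigl(CY+C_1\chi(g)\bigr).\tag{15}$$
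The constant $C_1$ does not depend on the choice of weights.

At level $0$, take $\chi=v\Lambda+1$. A schedule at the next level is specified by three kinds of data:

- the first block increment of $\hat g/r$, which has $O(A)$ possible values;
- the second differences of $\hat g/r$ at the block endpoints;
- the paddings divided by $\lceil u\rceil$.

Integer sequences $(m_1,\dots,m_N)$ admit the weights $CN+\sum|m_i|/(4C_1)$. By (14) and (15), the successive schedules satisfy
$$\chi_{j+1}\le CY_j+\chi_j/4.$$
Since $u_{j+1}=2u_j$, it follows that $\sum u_j\chi_j\le2u_0\chi_0+C\sum u_jY_j$.

By (13),
$$\sum_j\mathcal D_j\le v^2\Lambda+CK\Lambda/A^2\le C\theta^2\Lambda K^{-3}.$$
Hence
$$\sum_ju_jY_j\le\frac{CK\Lambda}{\sqrt A}+A^{3/2}\sum_j\mathcal D_j+o(\Lambda)\le C\sqrt\theta\,\Lambda.$$
Also $u_0\chi_0=o(\Lambda)$. So the total padding is at most $C\sqrt\theta\,\Lambda$. Completing the last blocks adds at most $\Lambda/5$. The same bounds hold for the partial sums, so for small $\theta$ the length stays below $2\Lambda$ by induction.

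**The last step.** Extend the final schedule to length $2\Lambda$, and race it against the constant schedule $0$. Apply Lemma 5.1(a) with $b=2\Lambda$, $r=b/A$ and $q=C\theta b/K$, together with the same weighted union bound. Whp the lag is at most $C\sqrt\theta\,\Lambda<\Lambda$. This proves the claim. ∎

### 5.3 Proof of Proposition 3.2

Let $w$ end at the $\Lambda$-th visit to the residue $0$. Let $e(\Lambda)$ be the maximum of $\mathbb E\,d_w(0,0)$ over the starting points of the walk. Stepping aside at each visit shows that $d_w(0,0)\le2\Lambda$.

**Lemma 5.2.** *Fix $\delta\in(0,1)$. Let $\Lambda\le n^{1.1}$ be large, $K'=\log\Lambda$, $m=\lceil\sqrt\Lambda\rceil$, and $v\in\{0,K'^{-1.4}\}$. With probability at least $1-C\Lambda^{-c}$,*
$$d_w(0,\lfloor2v\Lambda\rfloor)\le2v\Lambda+4\delta\frac\Lambda m\,e(m)+C_\delta\Lambda\min\Bigl\{K'^{-3/2},\frac{K'^{-3}}v\Bigr\}.$$

*Proof.* Begin with the schedule $g_i=vi$ of length $2\Lambda$. It finishes no earlier than $w$, except with probability $Ce^{-cK'}$. For $v=0$ this is clear. For $v>0$ it is Lemma 5.1(a) with $r=2\Lambda/K'^2$.

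We shorten this schedule to length at most $\delta\Lambda$, keeping its endpoints and never making it finish earlier.

**Shortening.** Put $A=\theta K'^2$. Use block lengths $b$ decreasing from $\Lambda^{0.9}$ to $\Lambda^{0.8}$ by a constant ratio $B$. Set $r=b/A$ and $u=b/\sqrt A$. The constants $B$ and $\theta$ will depend on $\delta$.

Call a block *eligible* if the current schedule is linear on it, with slope at most $K'^{-5/4}$ in absolute value. Its competitor has the same endpoints and length $b-c_0u$. It is the straight line between these endpoints plus a symmetric tent of height $r$.

By Lemma 5.1(b), the competitor finishes later with conditional probability at least $c_0$. When it does, substitute it for the block.

To control the slopes, use
$$\mathcal E_v(g)=\sum_i\bigl((v-g_{i+1}+g_i)^+\bigr)^2,$$
which is initially zero. One level multiplies it by at most $1+C/\sqrt A$. It also adds at most $C\Lambda/A^2$, because the slopes of a tent have mean zero. So throughout,
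$$\mathcal E_v(g)\le C_\theta\Lambda K'^{-3}.$$

The sum of the downward increments is at most $\sqrt{2\Lambda\mathcal E_v}$. It is also at most $\mathcal E_v/(4v)$. Thus the total variation satisfies
$$\mathrm{TV}(g)\le2v\Lambda+C_\theta\Lambda\min\{K'^{-3/2},K'^{-3}/v\}.\tag{16}$$
In particular, slopes larger than $K'^{-5/4}$ occupy length $o(\Lambda)$.

At the start of a level, the schedule has $O(\Lambda/(Bb))$ linear pieces. It belongs to a deterministic family of size $\exp(O(\Lambda/(Bb)))$.

Take $B$ large in terms of $\delta$. While the length exceeds $\delta\Lambda$, at least half of the blocks are eligible. For a fixed schedule, a constant fraction of them are substituted, except with probability $\exp(-c\delta\Lambda/b)$. This survives the union bound over the family.

So each level multiplies the length by at most $1-c/\sqrt A$. There are $0.1K'/\log B$ levels. For small $\theta$ the length falls below $\delta\Lambda$, and we stop.

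The final schedule belongs to a deterministic family of size $\exp(C\Lambda^{0.2})$. Its slopes are at most $2K'^{-5/4}$, and any $m$ consecutive entries contain $O(K')$ break points.

**From the schedule to a path.** Fix a member $g$ of this family, and cut it into $N\le\delta\Lambda/m+1$ blocks of length $m$. Let $x_i$ be the integer part of the initial value of block $i$. Let $w_i$ be the part of the walk during which this block is read.

Race the block against the constant $x_i$, using Lemma 5.1(a) with $r=m/K'^2$. The number of visits of $w_i$ to $x_i$ has conditional mean at most $2m$ and an exponential tail at scale $m$.

Group these visits in batches of $m$. Whether a batch is needed is known when it begins, and on average at most three are needed. So $d_{w_i}(x_i,x_i)$ has conditional mean at most $3e(m)$, and an exponential tail at scale $m$. The exponential Markov inequality gives
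$$\sum_id_{w_i}(x_i,x_i)\le3Ne(m)+\Lambda^{0.9},$$
except with probability $\exp(-c\Lambda^{0.3})$. This also survives the union bound over the family.

Joining the points $x_i$ adds length at most $\mathrm{TV}(g)+N$. Together with (16), this proves the lemma. ∎

**End of the proof.** Put $f(\Lambda)=e(\Lambda)(\log\Lambda)^{3/2}/\Lambda$. Lemma 5.2 with $v=0$ and $\delta=1/25$ gives
$$f(\Lambda)\le\tfrac12f(\lceil\sqrt\Lambda\rceil)+C.$$
So $f$ is bounded, uniformly in $n$.

For (a), group the visits to $x$ in batches of $\sqrt n$. Each batch costs at most $2\sqrt n$, with conditional mean at most $CJ\sqrt n$. By Azuma's inequality, the first $j$ batches cost at most $CJj\sqrt n$, except with probability $e^{-cJ^2j}$. Sum over $j\ge\sqrt n$ and over $x$.

For (b), use Lemma 5.2 with $v=K'^{-1.4}$. The excess over $2v\Lambda$ is at most $C\delta J\Lambda+C_\delta\Lambda K^{-1.6}$, and $\delta$ is arbitrary. Reflection gives the other sign. ∎
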